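\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\arsinh}{arsinh}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Solving the singular Monge--Amp\`ere problem on a square in polylogarithmic work using graded B-splines and polynomial extrapolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a square, the convex solution of $\det D^2u=f$ with zero boundary values has an unbounded gradient and a non-integrable Hessian, even for $f=1$. We prove that it can nevertheless be computed at an exponential rate, for every $f$ that is positive and analytic on the closed square. The Picard method is discretized with continuous B-splines on geometrically graded knots and with Gauss--Lobatto quadrature. For a degree that is a sufficiently large multiple of the number of layers, the error with $N$ unknowns is $O(\exp(-bN^{1/4}))$ in the $H^1$ and maximum norms. The proof combines a weighted analytic regularity theorem, valid up to the sides and corners, with a stability inequality that is independent of the knots and of the degree. We then consider the cost, with exact arithmetic and exact Poisson solves. Started from zero, the Picard method needs at least $c\,\mathrm{tol}^{-2}$ Poisson solves to reach the $H^1$ accuracy $\mathrm{tol}$ on these spaces. Polynomial extrapolation of the linearized Picard iterations, used within a continuation method, needs $O(\log^7(1/\mathrm{tol}))$.
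\end{abstract}

\section{Introduction}

The Monge--Amp\`ere equation is the model fully nonlinear elliptic equation, and its singular solutions are the main test for numerical methods. This paper concerns the best known of these tests \cite{DG,BFO}:
\begin{equation}\label{MA}
\begin{cases}
\det D^2u=f, & \text{in } \Omega=(0,1)^2,\\
u=0, & \text{on } \partial\Omega,\\
u \text{ is convex.}
\end{cases}
\end{equation}
\emph{Throughout, $f$ is positive and real analytic on $\overline\Omega$.} Problem \eqref{MA} has a unique Aleksandrov solution $u\in C(\overline\Omega)$. It is smooth in $\Omega$ \cite{Fig}, and therefore analytic there \cite{Mor}. It is singular along the whole boundary, since the second derivative along a side vanishes while $f$ does not.

Mouhssine, Ratnani and Sadok \cite{MRS} solve the Monge--Amp\`ere equation by combining three tools: the Picard method of Benamou, Froese and Oberman \cite{BFO}, B-splines of degree $p$ with a multigrid Poisson solver, and reduced rank or minimal polynomial extrapolation (RRE, MPE). For a smooth solution, they observe that raising $p$ reduces the error and that extrapolation halves the number of iterations. We ask how much a high degree and extrapolation can gain when the solution is singular. For \eqref{MA}, we show that both gains are exponential.

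The existing error analysis falls into two groups; see the survey \cite{NSZ}. High-order estimates are available for smooth, uniformly convex solutions, from the work of B\"ohmer \cite{Boh} to that of Peruso \cite{Per}. For singular solutions, there are algebraic rates for monotone schemes \cite{NNZ} and convergence theorems for regularized problems \cite{Awa,GT23}. For linear problems, Guo and Babu\v{s}ka \cite{GB} recover exponential convergence in the presence of singularities by grading the mesh while raising the degree. The closest fully nonlinear work is the $hp$ analysis of Smears and S\"uli \cite{SS}, which requires uniform ellipticity and a solution in $H^2$. Both fail for \eqref{MA}. To our knowledge, only algebraic error bounds have been proved for this problem.

Our contribution has three parts. First, we show that $u$ has the weighted analytic regularity on which the strategy of \cite{GB} depends, although the linearized equation degenerates at the boundary (Theorem~\ref{reg}). Second, we prove the error bound $C\exp(-bN^{1/4})$ for the unregularized discrete problem on graded knots (Theorem~\ref{exp}). Third, we show that the Picard method is exponentially slow on these knots (Theorem~\ref{slow}), whereas an extrapolated method computes $k$ digits of $u$ in a number of arithmetic operations that is polynomial in $k$ (Theorem~\ref{fast} and Corollary~\ref{total}).

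Our method differs from that of \cite{MRS} in three respects. The splines are only continuous and the integrals are replaced by quadrature. The Poisson problems are solved exactly. Finally, extrapolation is applied to linearized Picard iterations, in cycles of variable length.

The paper is organized as follows. Section~\ref{sec2} describes the discretization and proves its stability. Section~\ref{sec3} contains the regularity theorem and the error estimate. Section~\ref{sec4} compares the Picard method with its extrapolated version. Section~\ref{sec5} illustrates the singularities with an explicit example.

\section{B-spline methods}\label{sec2}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $A:B$ and $|A|$ for the Frobenius product and norm, and $A\succ0$ for positive definiteness. We set
$$\varphi(x)=x(1-x).$$
Positive constants $c$, $C$ depend only on $f$, unless stated otherwise. For symmetric $2\times2$ matrices we use
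\begin{equation}\label{mat}
(\tr A)^2=|A|^2+2\det A,\qquad
\det(A-B)\le\big(\sqrt{\det A}-\sqrt{\det B}\big)^2\quad\text{if } A,B\succ0 .
\end{equation}
The inequality follows from $\det(A-B)=\det A+\det B-\cof A:B$ and $\cof A:B\ge2\sqrt{\det A\det B}$.

\subsection{B-splines \& Gauss--Lobatto quadrature}

Let $L,p\ge2$ and $\eps=2^{-L}$. The knots
$$0,\ 2^{-L},\ 2^{-L+1},\ \dots,\ \tfrac14,\ \tfrac12,\ \tfrac34,\ \dots,\ 1-2^{-L},\ 1$$
divide $[0,1]$ into $2L$ elements $K$. Let $S$ be the space of continuous piecewise polynomials of degree $p$. It is spanned by the B-splines of the open knot vector with interior multiplicity $p$. Let $V_h=S\otimes S$, and let $V_h^0$ be the subspace with zero boundary values. Its dimension is $N=(2Lp-1)^2$.

On each element we take the $(p+1)$-point Gauss--Lobatto rule $Q_K$, which is exact up to degree $2p-1$. This gives nodes $0=x_0<\dots<x_n=1$, weights $\omega_i=\sum_{K\ni x_i}\omega_i^K$, and a Lagrange basis $(\ell_i)$ of $S$. The formula for the weights, Fej\'er's bound \cite{Fej} and Markov's inequality give
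\begin{equation}\label{lob}
\omega_i\ge\frac{\eps}{p(p+1)},\qquad |\ell_i|\le1,\qquad |\ell_i'|\le\frac{2p^2}{\eps}.
\end{equation}
For $z\in S$ and $0<i<n$ we define
\begin{equation}\label{diff}
\begin{aligned}
\omega_i\,\delta z_i&=(z',\ell_i)=\sum_{K\ni x_i}\omega_i^K\,z'|_K(x_i),\\
\omega_i\,\delta^2z_i&=-(z',\ell_i')=[z'](x_i)+\sum_{K\ni x_i}\omega_i^K\,z''|_K(x_i),
\end{aligned}
\end{equation}
where $[\,\cdot\,]$ is the right limit minus the left limit. Note that $\delta^2$ is not the square of $\delta$. The \emph{fluxes} at the two ends are $\partial z_0=(z',\ell_0')$ and $\partial z_n=(z',\ell_n')$. For $b\in S$ with nodal values $b_i$, we then have
\begin{equation}\label{sbp}
\sum_{0<i<n}\omega_i\,b_i\,\delta^2z_i=-(z',b')+b_0\,\partial z_0+b_n\,\partial z_n .
\end{equation}
In particular, since $\varphi\in S$,
\begin{equation}\label{mass}
\sum_{0<i<n}\omega_i\varphi_i\,\delta^2z_i=z(0)+z(1)-2\int_0^1z .
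\end{equation}
At each of the $N$ interior nodes $P=(x_i,x_j)$ we set, for $v\in V_h$,
$$Hv=\begin{pmatrix}\delta_x^2v&\delta_x\delta_yv\\ \delta_x\delta_yv&\delta_y^2v\end{pmatrix},\qquad
\Delta_hv=\tr Hv,\qquad m_P=\omega_i\omega_j(\varphi_i+\varphi_j).$$
We abbreviate $\sum_Pm_P\,a(P)$ to $\sum m\,a$. Observe that $\sum m\le\frac12$.

We shall also need the inverse inequality
\begin{equation}\label{sob}
\|v\|_\infty\le C(p^2/\eps)^{1/40}\|v\|_{H^1},\qquad v\in V_h .
\end{equation}
Indeed, Markov's inequality shows that $|v|\ge\frac12\|v\|_\infty$ on a set of area at least $c(\eps/p^2)^2$, and $H^1(\Omega)$ embeds in $L^{80}(\Omega)$.

\subsection{Picard iterative method for the Monge--Amp\`ere equation}

The discrete problem is to find $u_h\in V_h^0$ such that
\begin{equation}\label{scheme}
Hu_h\succ0,\qquad \det Hu_h=f\qquad\text{at all interior nodes.}
\end{equation}
By \eqref{mat}, its solutions are the fixed points of the Picard map $T:V_h^0\to V_h^0$ given by
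\begin{equation}\label{picard}
\Delta_h(Tv)=\big((\Delta_hv)^2+2(f-\det Hv)\big)^{1/2}=\big(|Hv|^2+2f\big)^{1/2}.
\end{equation}
Inverting $\Delta_h$ amounts to solving the Galerkin equations for the Laplacian with Gauss--Lobatto quadrature. We call this a \emph{Poisson solve}.

The following lemma is a weighted discrete form of the Miranda--Talenti inequality. Inequalities of this family also underlie \cite{SS,GT23,Per}. What matters here is that no constant depends on the knots or on $p$, and that the boundary terms are explicit.

\begin{lem}\label{MT}
For every $v\in V_h$,
\begin{equation}\label{energy}
\|\nabla v\|^2\le\sum m\det Hv+\frac12\int_{\partial\Omega}v_s^2\,ds
-\sum_{\rm sides}\ \sum_{0<i<n}\omega_i\varphi_i\,\delta^2v_i\,\partial v_i .
\end{equation}
Here $v_s$ and $\delta^2v_i$ are taken along the side, and $\partial v_i$ is the flux, at the $i$th node of the side, of the restriction of $v$ to the perpendicular line. In particular, $\|\nabla v\|^2\le\sum m\det Hv$ for $v\in V_h^0$.
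\end{lem}

\begin{proof}
We first show that every $z\in S$ satisfies
\begin{equation}\label{oned}
-\sum_{0<i<n}\omega_i\varphi_i\big(z_i\,\delta^2z_i+(\delta z_i)^2\big)\ge\|z\|^2-\tfrac12\big(z(0)^2+z(1)^2\big).
\end{equation}
By convexity, $\omega_i(\delta z_i)^2\le\sum_K\omega_i^Kz'|_K(x_i)^2$. Using \eqref{diff} and $\varphi(0)=\varphi(1)=0$, the left-hand side is therefore at least
$$-\frac12\sum_{\text{interior knots}}\varphi\,[(z^2)']-\frac12\sum_KQ_K\big(\varphi\,(z^2)''\big).$$
Let $K=[a,b]$, and let $\pi$ be the monic polynomial whose zeros are the interior nodes of $K$. The monic polynomial $(x-a)(x-b)\pi^2$ has degree $2p$, quadrature zero and a negative integral. Hence $Q_K$ overestimates the integral of $x^{2p}$. The polynomial $\varphi(z^2)''$ has degree at most $2p$, and its coefficient of $x^{2p}$ is nonpositive. Thus $Q_K(\varphi(z^2)'')\le\int_K\varphi(z^2)''$. Integrating by parts, we obtain the lower bound $\frac12\int_0^1\varphi'(z^2)'$, which equals the right-hand side of \eqref{oned}.

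Now fix $0<i<n$. Formula \eqref{sbp} in the variable $y$, together with $\sum_j\omega_j(\delta z_j)^2\le\|z'\|^2$, gives
$$\sum_{0<j<n}\omega_j\det Hv(x_i,x_j)\ge-\int_0^1\big(v_y\,\delta_x^2v_y+(\delta_xv_y)^2\big)(x_i,y)\,dy+\sum_{y=0,1}\delta^2v_i\,\partial v_i .$$
We multiply by $\omega_i\varphi_i$, sum over $i$, and apply \eqref{oned} to $z=v_y(\cdot,y)$. Adding the same inequality with $x$ and $y$ exchanged yields \eqref{energy}.
\end{proof}

\begin{lem}\label{wp}
Problem \eqref{scheme} has a unique solution, and $\|\nabla u_h\|\le C$. If $v\in V_h^0$ and $Hv\succ0$ at all interior nodes, then
\begin{equation}\label{stab}
\|\nabla(u_h-v)\|^2\le\sum m\,|f-\det Hv| .
\end{equation}
\end{lem}

\begin{proof}
Set $\|v\|_*^2=\sum m(\Delta_hv)^2$. By \eqref{mat} and Lemma~\ref{MT},
\begin{equation}\label{mt}
\sum m|Hv|^2+2\|\nabla v\|^2\le\|v\|_*^2,\qquad v\in V_h^0 .
\end{equation}
So $\Delta_h$ is invertible and $T$ is well defined. Since $A\mapsto(|A|^2+2f)^{1/2}$ is $1$-Lipschitz,
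$$\|Tv-T\tilde v\|_*^2\le\|v-\tilde v\|_*^2-2\|\nabla(v-\tilde v)\|^2 .$$
The space is finite-dimensional, so $T$ is a strict contraction and has a unique fixed point. Lemma~\ref{MT} gives $\|\nabla u_h\|^2\le\sum mf$. Applied to $u_h-v$, together with \eqref{mat} and $(\sqrt a-\sqrt b)^2\le|a-b|$, it gives \eqref{stab}.
\end{proof}

\section{Exponential convergence results}\label{sec3}

\subsection{Analytic regularity of the solution}

Let $d$ denote the distance to $\partial\Omega$. We first give two barrier estimates. The first barrier is Caffarelli's \cite{Caf}. The second shows that the slope is infinite on a flat side, a known phenomenon; see \cite{Nie}.

\begin{lem}\label{bar}
We have $|u|\le Cd^{3/4}$ and $|\nabla u|\le Cd^{-1/4}$. Moreover, with $a=\sqrt{\min f}/\pi$,
\begin{equation}\label{upper}
u(x,y)\le a\,y\log\frac{y}{\sin\pi x}\qquad\text{for } 0<y<\sin\pi x ,
\end{equation}
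and the analogous bounds hold at the other three sides.
\end{lem}

\begin{proof}
The function $y^{3/4}(x^2-8)$ is convex and nonpositive, with Hessian determinant $(3-\frac{21}8x^2)y^{-1/2}\ge\frac38$. By the comparison principle \cite{Fig}, a multiple of it lies below $u$. The other sides are treated alike, and convexity gives $|\nabla u|\le|u|/d$.

The right-hand side of \eqref{upper} is convex, with Hessian determinant $\min f$. It extends continuously by zero to the boundary of the convex set $\{0<y<\sin\pi x\}$, where $u\le0$. The comparison principle applies again.
\end{proof}

The proof of the next theorem uses the classical partial Legendre transform \cite{Sch} and Angenent's method of deducing analyticity from the implicit function theorem \cite{Ang}.

\begin{theorem}\label{reg}
There are $\theta,M,y_*>0$, depending on $f$, with the following properties.
\begin{itemize}
\item[i)] For every $(x_0,y_0)\in\Omega$, the solution $u$ extends holomorphically to the bidisc
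$$|x-x_0|<\theta\varphi(x_0),\qquad|y-y_0|<\theta\varphi(y_0),$$
and $|u|\le M$ there. In particular, $|D^2u|\le Cd^{-2}$.
\item[ii)] If $y_0\le\min(x_0,1-x_0,y_*)$, then $c/y_0\le u_{yy}(x_0,y_0)\le C/y_0$. In particular, $u\notin W^{2,1}(\Omega)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the transformed equation.} For $0\le x\le1$ and $\xi\in\mathbb R$, let
$$U(x,\xi)=\max_{0\le y\le1}\big(\xi y-u(x,y)\big).$$
This function is continuous, concave in $x$ and convex in $\xi$. By \eqref{upper} and convexity, $u_y(x,\cdot)$ maps $(0,1)$ onto $\mathbb R$ when $0<x<1$. Hence $U$ is smooth and positive in the open strip, and $y=U_\xi\in(0,1)$ is the solution of $u_y(x,y)=\xi$. Differentiation gives $U_{\xi\xi}=1/u_{yy}$ and $U_{xx}=-\det D^2u/u_{yy}$. Therefore
$$U_{xx}+f(x,U_\xi)\,U_{\xi\xi}=0\qquad\text{in }(0,1)\times\mathbb R,$$
which is a uniformly elliptic equation. For $\xi\le0$ we have $U(0,\xi)=U(1,\xi)=0$ and $U\le\|u\|_\infty$.

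\emph{Step 2: uniform estimates.} Fix $0<r\le\frac14$. For $\xi_0\le-4r$ we set
$$\kappa=U(\tfrac12,\xi_0)\in(0,\|u\|_\infty],\qquad V(x,\xi)=\kappa^{-1}U(x,\xi_0+\xi).$$
The constants below may depend on $r$, but not on $\xi_0$. We have
\begin{equation}\label{V}
V_{xx}+g\,V_{\xi\xi}=0,\qquad g=f(x,\kappa V_\xi),\qquad V(\tfrac12,0)=1 .
\end{equation}
The Harnack inequality \cite[Cor.~9.25]{GT} bounds $V(\frac12,\xi)$ for $|\xi|\le3r$, and concavity gives $V(x,\xi)\le2V(\frac12,\xi)$.

In two variables, a bounded solution of a uniformly elliptic equation $a^{ij}D_{ij}V=0$ satisfies a local $C^{1,\alpha}$ estimate, up to flat boundary portions on which it vanishes. No continuity of the coefficients is needed \cite[Thms.~12.4 and 9.31]{GT}. Thus $g$ is bounded in $C^\alpha$. Repeated use of the Schauder estimates gives
\begin{equation}\label{Ck}
\|V\|_{C^k([0,1]\times[-2r,2r])}\le C_k\qquad\text{for every }k .
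\end{equation}

We claim that
\begin{equation}\label{nd}
c\,\varphi(x)\le V_{\xi\xi}(x,\xi)\le C\varphi(x)\quad(|\xi|\le r),\qquad
c\,\varphi(x)\le V_\xi(x,0)\le C\varphi(x).
\end{equation}
The upper bounds follow from \eqref{Ck}, because $V_\xi$ and $V_{\xi\xi}$ vanish at $x=0,1$. Suppose that the first lower bound fails along a sequence of values of $\xi_0$. By \eqref{Ck}, a subsequence of the pairs $(V,g)$ converges in every $C^k$, and the limit satisfies \eqref{V}. For this limit, the function $F=V_{\xi\xi}\ge0$ vanishes at $x=0,1$ and solves the linear elliptic equation
$$F_{xx}+(gF)_{\xi\xi}=0 .$$
If $F\equiv0$, then $V_{xx}\equiv0$ and so $V\equiv0$, contrary to $V(\frac12,0)=1$. By the strong maximum principle and Hopf's lemma, $F/\varphi$ therefore extends to a positive continuous function on $[0,1]\times[-r,r]$. The sign of the zeroth-order coefficient plays no role, since the minimum in question is zero. The quotients $V_{\xi\xi}/\varphi$ converge uniformly, so we have a contradiction. The second lower bound follows by integrating the first over $-r\le\xi\le0$, since $V_\xi\ge0$.

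\emph{Step 3: the choice of $r$.} For $\xi\le0$, concavity in $x$ allows us to define
$$\Gamma(\xi)=\lim_{x\to0}\frac{U(x,\xi)}x=\sup_{0<x<1}\frac{U(x,\xi)}x .$$
Step 2 with $r=\frac14$ gives $\Gamma(-1)<\infty$. On the other hand, $\Gamma(0)=\infty$, because Lemma~\ref{bar} gives $U(x,0)\ge-u(x,\frac12)\ge ax\log(1/x)$. As $\Gamma$ is lower semicontinuous, we may fix $r<\frac14$ so that $\Gamma(-4r)>\Gamma(-1)+1$, and so that the analogous condition holds at $x=1$. By convexity in $\xi$,
$$U_\xi(x,-4r)\ge U(x,-4r)-U(x,-1)>x\qquad\text{for small }x,$$
and likewise near $x=1$. Since $U_\xi(\cdot,-4r)$ is positive and continuous on $(0,1)$, there is $y_*>0$ with
$$U_\xi(x,-4r)\ge\min(x,1-x,y_*),\qquad 0<x<1 .$$
Let $y_0\le\min(x_0,1-x_0,y_*)$. Then $\xi_0=u_y(x_0,y_0)\le-4r$, and Step 2 applies. Since $y_0=\kappa V_\xi(x_0,0)$ and $1/u_{yy}(x_0,y_0)=\kappa V_{\xi\xi}(x_0,0)$, both numbers are comparable to $\kappa\varphi(x_0)$ by \eqref{nd}. This proves ii).

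It suffices to prove i) at these points. Indeed, the other three sides are treated in the same way, and the remaining points lie in a compact subset of $\Omega$, where $u$ is analytic.

\emph{Step 4: holomorphic extension of $V$.} Fix a smooth domain $R$ with
$$(0,1)\times(-r,r)\subset R\subset(0,1)\times(-2r,2r),$$
and a function $\chi\in C_c^\infty(-r,r)$ with $\chi(0)=1$. For small real $\sigma,\tau$, the map
$$\Phi_{\sigma,\tau}(x,\xi)=\big(x+\sigma\varphi(x)\chi(\xi),\ \xi+\tau\chi(\xi)\big)$$
is a diffeomorphism of $\overline R$. It preserves the lines $x=0,1$ and is the identity for $|\xi|\ge r$. Hence $W=V\circ\Phi_{\sigma,\tau}$ equals $V$ on $\partial R$, and it solves
$$\mathcal E(W,\sigma,\tau):=D_1^2W+f\big(x+\sigma\varphi\chi,\ \kappa D_2W\big)\,D_2^2W=0 .$$
Here $D_1,D_2$ are the pullbacks of $\partial_x,\partial_\xi$. Their coefficients are smooth in $(x,\xi)$ and rational in $(\sigma,\tau)$.

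Let $X$ be the space of complex-valued functions in $C^{2,1/2}(\overline R)$ that vanish on $\partial R$. The function $f$ is holomorphic and bounded on a complex neighbourhood of $\overline\Omega$, and $\kappa V_\xi\in[0,1]$. By \eqref{Ck}, $\mathcal E$ is thus a holomorphic map into $C^{1/2}(\overline R)$ on a ball about $(V,0,0)$ in $(V+X)\times\mathbb C^2$. The radius of this ball and the bound of $\mathcal E$ on it are independent of $\xi_0$. The derivative with respect to $W$ at the centre is
$$\partial_x^2+g\,\partial_\xi^2+\kappa f_y(x,\kappa V_\xi)V_{\xi\xi}\,\partial_\xi .$$
This operator has real coefficients and no zeroth-order term. It is therefore an isomorphism from $X$ onto $C^{1/2}(\overline R)$, with a uniformly bounded inverse \cite[Thms.~3.7, 6.6 and 6.14]{GT}.

Cauchy's estimates bound the second derivatives of $\mathcal E$, so the implicit function theorem applies with uniform radii. It gives a holomorphic family of solutions $W_{\sigma,\tau}$, uniformly bounded in $C^{2,1/2}(\overline R)$, for complex $|\sigma|,|\tau|<\theta_1$, with $\theta_1$ independent of $\xi_0$. By local uniqueness, $W_{\sigma,\tau}=V\circ\Phi_{\sigma,\tau}$ for small real parameters.

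\emph{Step 5: return to $u$.} Set $Z(\sigma,\tau)=W_{\sigma,\tau}(x_0,0)/\varphi(x_0)$. This function is holomorphic. It is bounded independently of $(x_0,y_0)$, because $W_{\sigma,\tau}(\cdot,0)$ is bounded in $C^1$ and vanishes at $0$ and $1$. For small real parameters,
$$U\big(x_0+\sigma\varphi(x_0),\,\xi_0+\tau\big)=\kappa\varphi(x_0)Z(\sigma,\tau),$$
and \eqref{nd} gives $Z_{\tau\tau}(0,0)\ge c$. Consequently, the equation
$$\kappa\varphi(x_0)Z_\tau(\sigma,\tau)=y$$
has a holomorphic solution $\tau(\sigma,y)$, with $\tau(0,y_0)=0$ and $|\tau|<\theta_1$, for $|\sigma|<\theta_2$ and $|y-y_0|<\theta_2\kappa\varphi(x_0)$. Here $\theta_2$ is uniform. As $\kappa\varphi(x_0)$ is comparable to $y_0$, this region contains the bidisc in i) for a uniform $\theta$. The required extension is
$$u\big(x_0+\sigma\varphi(x_0),y\big)=(\xi_0+\tau)\,y-\kappa\varphi(x_0)Z(\sigma,\tau),\qquad\tau=\tau(\sigma,y).$$
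It is bounded, because $|y|\le Cy_0$ and convexity gives $|\xi_0|y_0\le|u(x_0,y_0)|$.
\end{proof}

\subsection{The error estimate}

The interpolant of $u$ need not have a positive discrete Hessian in the elements that touch the boundary. We therefore compare $u_h$ with the interpolant of a slight dilation of $u$. This introduces small boundary values, which the last two terms of \eqref{energy} allow us to control. We first give the following lemma.

\begin{lem}\label{layer}
At every node $P$ with $d(P)\le\eps$, we have $|u_h(P)|\le Cp^2\eps^{1/2}$.
\end{lem}

\begin{proof}
By symmetry, it suffices to consider $z=u_h(\cdot,x_j)$ with $0<x_j\le\eps$. Since $u_h(\cdot,0)=0$, Lemma~\ref{wp} gives $\|z\|\le\eps^{1/2}\|\nabla u_h\|\le C\eps^{1/2}$. Moreover, $\delta^2z_i>0$ and $z(0)=z(1)=0$.

Let $\tilde z$ be the convex piecewise linear function that vanishes at $0$ and $1$ and whose slope jumps by $\omega_i\delta^2z_i$ at $x_i$. The Green function of $(0,1)$ with pole $x_i$ is at most $\varphi_i$. Hence \eqref{mass} gives
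$$\|\tilde z\|_\infty\le\sum_{0<i<n}\omega_i\varphi_i\,\delta^2z_i\le2\|z\| .$$
By construction, $(z'-\tilde z',\ell_i')=0$ for $0<i<n$, and $z'-\tilde z'$ has mean zero. Thus $z'$ is the $L^2$ projection of $\tilde z'$ onto the piecewise polynomials of degree $p-1$. Expansion in Legendre polynomials shows that this projection has norm at most $\sum_{k<p}(2k+1)=p^2$ on $L^1$. Therefore
$$\|z\|_\infty\le\|z'\|_{L^1}\le p^2\|\tilde z'\|_{L^1}=2p^2\|\tilde z\|_\infty\le Cp^2\eps^{1/2}.$$
\end{proof}

\begin{theorem}\label{exp}
Let $f$ be positive and analytic on $\overline\Omega$, and let $u$ and $u_h$ solve \eqref{MA} and \eqref{scheme}. There are $c_0,L_0,C$, depending on $f$, such that for $L\ge L_0$ and $p\ge c_0L$,
$$\|u-u_h\|_{H^1(\Omega)}+\|u-u_h\|_{L^\infty(\Omega)}\le C\,p^4\,2^{-L/10}.$$
For $p=\lceil c_0L\rceil$, the right-hand side is at most $C\exp(-bN^{1/4})$ for some $b>0$.
\end{theorem}

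\begin{proof}
\emph{Step 1: the dilation.} Let
$$u^\eps(x,y)=u\big(\eps+(1-2\eps)x,\ \eps+(1-2\eps)y\big).$$
The argument of $u$ has moved a fraction $2\eps$ of the way to the centre of the square. After a fraction $s$, its distance to the boundary is $d+s(\frac12-d)\ge\max(d,s/2)$. Lemma~\ref{bar} and Theorem~\ref{reg} then give
$$|u-u^\eps|\le C\eps^{3/4},\qquad|\nabla(u-u^\eps)|\le C\min(d^{-1/4},\,\eps d^{-2}).$$
Splitting $\Omega$ at $d=\eps^{4/9}$, we obtain
\begin{equation}\label{dil}
\|u-u^\eps\|_{H^1}+\|u-u^\eps\|_\infty\le C\eps^{1/9}.
\end{equation}
On $\overline\Omega$ we also have $\det D^2u^\eps=f+O(\eps)$ and $|D^2u^\eps|\le C\eps^{-2}$. Hence the eigenvalues of $D^2u^\eps$ lie in $[c\eps^2,C\eps^{-2}]$.

\emph{Step 2: interpolation.} If $x$ belongs to an element $K$, then $\varphi(\eps+(1-2\eps)x)\ge c|K|$. The extensions in Theorem~\ref{reg} agree where they overlap, since the intersection of two bidiscs with real centres is convex and, if nonempty, contains real points. Thus, for every cell $K\times K'$, the function $u^\eps$ is holomorphic and bounded by $M$ on a product of Bernstein ellipses around $K$ and $K'$, with a parameter larger than $1$ that depends only on $f$.

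Let $\psi\in V_h$ be the nodal interpolant of $u^\eps$. We compare it with the truncated Chebyshev series of $u^\eps$, and use \eqref{lob} and Markov's inequality. This gives, for some $\beta>0$ and on every cell,
$$|D^k(\psi-u^\eps)|\le C\eps^{-k}e^{-\beta p},\qquad k=0,1,2,$$
where powers of $p$ have been absorbed by decreasing $\beta$. Choose $c_0$ so that $p^2e^{-\beta p}\le C\eps^5$ for $p\ge c_0L$. By \eqref{diff} and \eqref{lob}, $|H\psi-D^2u^\eps|\le C\eps^3$ at the interior nodes. The same estimate holds for $\delta^2\psi$ along the sides. For $L\ge L_0$ it follows that
\begin{equation}\label{psi}
H\psi\succ0,\qquad\det H\psi=f+O(\eps),\qquad\delta^2\psi_i>0\ \text{ along each side.}
\end{equation}

\emph{Step 3: stability.} We apply \eqref{energy} to $v=u_h-\psi$, which equals $-\psi$ on $\partial\Omega$. By \eqref{mat} and \eqref{psi}, the first term on the right is at most $C\eps^2$.

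On each side, $u^\eps$ is convex and bounded by $C\eps^{3/4}$, so its total variation is at most $C\eps^{3/4}$. Its slope is at most $C\eps^{-1/4}$. Hence the second term is at most $C\eps^{1/2}$.

For the third term, \eqref{psi} and \eqref{mass} give, on each side,
$$\sum_{0<i<n}\omega_i\varphi_i|\delta^2v_i|=\sum_{0<i<n}\omega_i\varphi_i\,\delta^2\psi_i\le C\eps^{3/4}.$$
A flux involves only the $p+1$ nodal values in the element next to the side. By Lemmas~\ref{bar} and \ref{layer}, these values of $v$ are at most $Cp^2\eps^{1/2}$ in modulus. By \eqref{lob}, their coefficients satisfy $|(\ell_j',\ell_0')|\le4p^4/\eps$. Hence $|\partial v_i|\le Cp^7\eps^{-1/2}$, and we conclude that
$$\|\nabla v\|^2\le Cp^7\eps^{1/4}.$$
Since $|v|\le C\eps^{3/4}$ on $\partial\Omega$, we get $\|v\|_{H^1}\le Cp^{7/2}\eps^{1/8}$. Then \eqref{sob} gives $\|v\|_\infty\le Cp^4\eps^{1/10}$. Combining these bounds with \eqref{dil} and Step 2 proves the estimate. Finally, $N\le CL^4$ when $p=\lceil c_0L\rceil$.
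\end{proof}

\begin{remark}
The constant $c_0$ need not be known. The choice $p=L^2$ is admissible for large $L$ and gives the error $C\exp(-bN^{1/6})$.
\end{remark}

\section{Vector extrapolation methods}\label{sec4}

Theorem~\ref{exp} shows that few unknowns are needed. It remains to solve the discrete equations at a comparable cost.

\subsection{The Picard method without extrapolation}

The Picard method converges, by the proof of Lemma~\ref{wp}. However, it builds up the singularity of $u$ very slowly.

\begin{theorem}\label{slow}
Let $u^0=0$ and $u^{k+1}=Tu^k$. There is $c>0$, depending only on $f$, such that for all $L,p\ge2$,
$$\|\nabla(u-u^k)\|\ge c\,k^{-1/2}\qquad\text{for }1\le k\le c\,2^L .$$
\end{theorem}

\begin{proof}
By \eqref{picard} and \eqref{mt}, $\|u^{k+1}\|_*^2\le\|u^k\|_*^2+2\sum mf$. Hence $\|u^k\|_*^2\le Ck$.

Let $\rho\ge\eps$ be a power of two with $2\rho\le\min(y_*,\frac14)$, and consider the piecewise bilinear function
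$$\zeta(x,y)=\big(1-|4x-2|\big)_+\big(1-|y/\rho-1|\big)_+\in V_h^0 .$$
Theorem~\ref{reg} ii) gives $-(\nabla u,\nabla\zeta)=\int\zeta\Delta u\ge c$. There is no boundary term, because $\zeta u_y\to0$ as $y\to0$.

Since $p+1\le2p-1$, the quadrature is exact for $\nabla u^k\cdot\nabla\zeta$. Also $\varphi(x)\ge\frac3{16}$ on the support of $\zeta$. Therefore
$$|(\nabla u^k,\nabla\zeta)|=\Big|\sum_{0<i,j<n}\omega_i\omega_j\,\zeta\,\Delta_hu^k\Big|\le C\rho^{1/2}\|u^k\|_*\le C(k\rho)^{1/2}.$$
As $\|\nabla\zeta\|\le C\rho^{-1/2}$, we obtain
$$c\le C(k\rho)^{1/2}+C\rho^{-1/2}\|\nabla(u-u^k)\| .$$
We take for $\rho$ the largest power of two not exceeding $c_1/k$, with $c_1$ sufficiently small. This is allowed when $k\le c_12^L$, and the result follows.
\end{proof}

\subsection{Description of the extrapolated correction}

Let a matrix $A_P\succ0$ and a target value $\nu_P$ be given at each interior node, and put $\mu_P=m_P\det A_P$. We look for $w\in V_h^0$ such that $m\det(A+Hw)$ is close to $\nu$. Starting from $s_0=0$, we generate the linear iteration
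\begin{equation}\label{lin}
\Delta_hs_{k+1}=\frac{A:Hs_k+(\nu-\mu)/m}{\tr A},\qquad s_{k+1}\in V_h^0 .
\end{equation}
When $A=Hu_h$, its iteration matrix $J$ is the Jacobian of the Picard map at $u_h$. Since $\cof A=(\tr A)I-A$, the fixed points of \eqref{lin} are the solutions of the Newton equation
\begin{equation}\label{newton}
m\,\cof A:Hw=\nu-\mu .
\end{equation}
Let $q\le N$ be the first index for which the differences $s_{j+1}-s_j$, $0\le j\le q$, are linearly dependent. The \emph{extrapolated correction} is
\begin{equation}\label{rre}
w(A,\nu)=\sum_{j=0}^q\gamma_js_j,\qquad\text{where}\quad\sum_{j=0}^q\gamma_j=1,\quad\sum_{j=0}^q\gamma_j(s_{j+1}-s_j)=0 .
\end{equation}
At this length, RRE and MPE give the same vector \cite{SFS}. It costs at most $N+1$ Poisson solves. We write $|\cdot|_1$ and $|\cdot|_2$ for the usual norms on $\mathbb R^N$.

\begin{lem}\label{step}
Suppose that $\nu_P\ge t>0$ for all $P$ and that $|\mu-\nu|_2\le t/4$. Then $w=w(A,\nu)$ is well defined, $A+Hw\succ0$ at all interior nodes, and
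$$|m\det(A+Hw)-\nu|_1\le t/24 .$$
\end{lem}

\begin{proof}
For any $w\in V_h^0$, let $B=A^{-1/2}(Hw)A^{-1/2}$ at each node. Then $m\cof A:Hw=\mu\tr B$ and $m\det Hw=\mu\det B$. Lemma~\ref{MT} and \eqref{mat} give
\begin{equation}\label{B}
\sum_P\mu|B|^2+2\|\nabla w\|^2\le\sum_P\mu(\tr B)^2 .
\end{equation}
Thus the square system \eqref{newton} has a unique solution, and $1$ is not an eigenvalue of $J$. The coefficients of the first linear dependence among the differences are those of the minimal polynomial of $J$ for $s_1-s_0$. Their sum is therefore nonzero, and \eqref{rre} is well defined. Since the iteration is affine, $w(A,\nu)$ is its fixed point, so it solves \eqref{newton}.

For this $w$ we have $\mu\tr B=\nu-\mu$. As $\mu_P\ge3t/4$, inequality \eqref{B} gives
$$\sum_P\mu|B|^2\le\frac{(t/4)^2}{3t/4}=\frac t{12}.$$
Hence $|B|\le\frac13$ at every node, and $A+Hw\succ0$. Finally, $m\det(A+Hw)-\nu=\mu\det B$, and $|\det B|\le\frac12|B|^2$.
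\end{proof}

\subsection{Algorithm and complexity results}

Algorithm~\ref{algo} moves the target so that Lemma~\ref{step} always applies. This is the short-step path-following idea of interior point methods for monotone semidefinite complementarity problems \cite{KSH}. Here the complementary matrices are $Hv$ and $\cof Hv$, and monotonicity is provided by Lemma~\ref{MT}. The first loop produces a function with positive discrete Hessian, so no initial guess is required.

\begin{algorithm}
\caption{The extrapolated Picard method with continuation}\label{algo}
\begin{algorithmic}[1]
\Require the nodal values of $f$ and a tolerance $0<e\le\frac12$
\Ensure $v\in V_h^0$ with $\|\nabla(v-u_h)\|\le e$
\State $v\Leftarrow0$,\quad $t_0\Leftarrow\min_Pm_P$,\quad $t\Leftarrow t_0$,\quad $\eta\Leftarrow1/(8\sqrt N)$
\Repeat
\State $t\Leftarrow(1+\eta)t$
\State $v\Leftarrow v+w(I+Hv,\ m-t_0+t)$
\Until{$Hv\succ0$ at all interior nodes and $|m\det Hv-(mf+t)|_2\le t/4$}
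\State $v\Leftarrow v+w(Hv,\ mf+t)$
\While{$2Nt>e^2$}
\State $t\Leftarrow(1-\eta)t$
\State $v\Leftarrow v+w(Hv,\ mf+t)$
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{fast}
Let $L,p\ge2$. In exact arithmetic, Algorithm~\ref{algo} is well defined and stops after at most $C\sqrt N\log(p\,2^L/e)$ corrections. Its output satisfies $\|\nabla(v-u_h)\|\le e$.
\end{theorem}

\begin{proof}
Let $A=I+Hv$ in the first loop and $A=Hv$ afterwards. Initially $\mu=m=\nu$. Suppose that $A\succ0$ and $|\mu-\nu|_1\le t/24$, and that $t$ is replaced by $t'=(1\pm\eta)t$. The new target satisfies $\nu'\ge t'$ and
$$|\mu-\nu'|_2\le\frac t{24}+\eta t\sqrt N=\frac t6\le\frac{t'}4 .$$
Lemma~\ref{step} then restores both properties. The test in line 5 is the hypothesis of that lemma for line 6. Hence every correction is well defined.

We next bound the length of the first loop. By \eqref{lob} and \eqref{sob}, there is a number $1\le\Lambda\le(p/\eps)^C$ such that $\max_P|Hv|\le\Lambda\|\nabla v\|$ on $V_h^0$. Also $t_0\ge(\eps/p)^C$, since \eqref{lob} implies $x_1\ge\eps/(2p^2)$. Consider a correction in the first loop with $t\ge1$. After it, Lemma~\ref{MT} gives
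$$\|\nabla v\|^2\le\sum m\det(A-I)\le\sum_P(\mu_P+m_P)\le4Nt .$$
Since $m\det Hv=\mu-m(1+\Delta_hv)$ and $0\le m-t_0\le m$, it follows that
$$|m\det Hv-(mf+t)|_2\le\frac t{24}+C\big(1+\Lambda\sqrt{Nt}\big).$$
This is at most $t/4$ once $t\ge C\Lambda^2N$, and then $\det Hv>0$ at every node. If $Hv$ were negative definite at some node, we would have $\det A<1$ there, contrary to $\mu_P\ge23t/24>m_P$. So the first loop ends with $t\le C\Lambda^2N$.

Each pass through either loop changes $\log t$ by at least $\eta/2$, and $N\le4L^2p^2$. This gives the bound on the number of corrections. At the end, \eqref{stab} yields
$$\|\nabla(v-u_h)\|^2\le|m\det Hv-mf|_1\le Nt+\frac t{24}\le e^2 .$$
\end{proof}

\begin{corollary}\label{total}
Let $f$ be positive and analytic on $\overline\Omega$, and let $\mathrm{tol}>0$ be sufficiently small. There is $L=O(\log(1/\mathrm{tol}))$ such that, with $p=\lceil c_0L\rceil$ and in exact arithmetic, the following statements hold.
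\begin{itemize}
\item[i)] Algorithm~\ref{algo} with $e=2^{-L}$ returns $v$ with $\|u-v\|_{H^1}+\|u-v\|_\infty\le\mathrm{tol}$ after $O(\log^7(1/\mathrm{tol}))$ Poisson solves. Given the quadrature rule and the nodal values of $f$, it uses $O(\log^{15}(1/\mathrm{tol}))$ arithmetic operations.
\item[ii)] On the same space, the Picard method started from zero needs at least $c\,\mathrm{tol}^{-2}$ Poisson solves to reach $\|u-u^k\|_{H^1}\le\mathrm{tol}$.
\end{itemize}
\end{corollary}

\begin{proof}
By Theorems~\ref{exp} and \ref{fast} and by \eqref{sob}, the total error is at most $2^{-L/11}$ for large $L$. Take the least $L$ with $2^{-L/11}\le\mathrm{tol}$. Then $N=O(L^4)$, and there are $O(L^3)$ corrections. Each uses at most $N+1$ Poisson solves. Once $\Delta_h$ has been factorized, each costs $O(N^3)$ operations with dense linear algebra. This proves i). Since $2^L\ge\mathrm{tol}^{-2}$, statement ii) follows from Theorem~\ref{slow}.
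\end{proof}

\section{An explicit example}\label{sec5}

For $f=1$, the function $U_\xi$ in the proof of Theorem~\ref{reg} is bounded and harmonic in the strip. Its boundary values are $0$ for $\xi<0$ and $1$ for $\xi>0$. Hence
$$U_\xi=\frac12+\frac1\pi\arctan\frac{\sinh\pi\xi}{\sin\pi x},\qquad
u(x,y)=-\frac1\pi\int_0^y\arsinh(\sin\pi x\,\cot\pi s)\,ds .$$
Up to normalization, this is the known surface tension of domino tilings \cite{CKP}. Its Hessian is
$$D^2u=\frac1{\sqrt{1-\cos^2\pi x\cos^2\pi y}}
\begin{pmatrix}\dfrac{\sin\pi y}{\sin\pi x}&-\cos\pi x\cos\pi y\\[2ex]-\cos\pi x\cos\pi y&\dfrac{\sin\pi x}{\sin\pi y}\end{pmatrix}.$$
We recover $u_{yy}\sim1/(\pi y)$ near the lower side, as in Theorem~\ref{reg} ii). On the diagonal, at distance $\rho$ from a corner, the eigenvalues are of order $\rho$ and $1/\rho$, and the eigenvectors are oblique to the mesh. No rescaling of the coordinate axes makes the equation uniformly elliptic there. This explains why Theorem~\ref{reg} is proved in the Legendre variables, and why the error estimate needs a stability inequality that does not involve ellipticity constants.

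\section{Conclusion}

For the Monge--Amp\`ere equation on a square, with zero boundary values and a positive analytic right-hand side, the boundary singularity does not prevent exponential convergence. Graded splines reach a given accuracy with a polylogarithmic number of unknowns. Extrapolation with continuation solves the discrete problem with a polylogarithmic number of Poisson solves, whereas the Picard method needs a power of the inverse accuracy. By an affine change of variables, the results extend to parallelograms with affine boundary data.

The exponents have not been optimized, and we report no numerical experiments. The proofs do not cover general boundary data, splines of maximal smoothness, inexact multigrid solves, rounding errors, or extrapolation with a fixed restart length.

\end{document}
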